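\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{A\arabic{lemma}}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\T}{\mathrm{\scriptscriptstyle T}}
\newcommand{\FE}{\mathrm{FE}}
\newcommand{\CRE}{\mathrm{CRE}}
\newcommand{\RE}{\mathrm{RE}}
\newcommand{\eps}{\varepsilon}
\title{Minimax propensity score weighting for clustered data\\ with unspecified link functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Weights calibrated within clusters are used to adjust for unmeasured cluster-level confounders, in the hope of avoiding a choice of link function. In this article, we determine how large the clusters must be for any method to do so. We consider $m$ independent clusters of size $n\le m$, with bounded outcomes, latent ignorability and strict positivity. The propensity score is nondecreasing in an unknown linear index of a fixed number of covariates. Its link may be discontinuous and may vary across clusters, and there is no outcome model. We show that the minimax absolute error for the average treatment effect is of order $m^{-1/2}+b$. Here $b=1/n$ if the covariates are unrestricted, $b=1/\{n\min(n,\log m)\}$ if they are independent and identically distributed given the cluster effect, and $b=n^{-1}\exp[-\Theta\{\min(n,\sqrt{\log m})\}]$ if they are also independent of that effect. In the last case the constant in the exponent is not determined. The lower bounds already hold in generalized linear mixed effects models with unspecified links. Root-$m$ estimation thus becomes possible at cluster sizes of order $\sqrt m$, $\sqrt m/\log m$ and $\sqrt m\exp\{-\Theta(\sqrt{\log m})\}$, respectively. Above these thresholds, the proposed weighting estimators are first-order equivalent to the infeasible average of all individual effects. We also show that polynomial cluster sizes remain necessary when the links and any fixed number of their derivatives are close to those of the logistic function.
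\end{abstract}

\section{Introduction}

In an observational study, treated and control units usually differ in ways that predict the outcome. If all such differences are measured, weighting by the inverse propensity score removes them (Rosenbaum and Rubin, 1983). When patients are grouped in hospitals or students in schools, some confounders belong to the group and go unmeasured. Cluster membership can stand in for them, but each cluster then brings its own unknown parameter and few observations with which to learn it.

Existing solutions rely on a specified model. Li et al.\ (2013) studied weights from logistic models with fixed or random intercepts. Skinner and D'Arrigo (2011) and He (2018) conditioned on a sufficient statistic for the cluster effect, and Arkhangelsky and Imbens (2024) extended this idea to exponential families. Ben-Michael et al.\ (2026) compare the resulting weights. When the likelihood given the cluster effect is known, identified sets can shrink exponentially in the cluster size $n$ (Chernozhukov et al., 2013). Under regularity conditions the bias can also be made exponentially small (Beyhum et al., 2026). Clusters of size proportional to $\log m$, where $m$ is the number of clusters, then suffice for root-$m$ inference.

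Yang (2017) sought a method that needs no such specification. She calibrated the weights in each treatment arm to add up to the cluster size, which balances every function of the cluster effect. Her aim was valid inference in generalized linear mixed effects models with unspecified links, even when clusters are small. To our knowledge, it has not been established how far that aim can be met, by calibration or by any other method.

The goal of this article is to answer this question. We assume latent ignorability, strict positivity, bounded outcomes, a fixed number of covariates and $n\le m$. Of the mixed effects model we retain one feature: all clusters rank their units for treatment by the same unknown linear index. The answer depends on how the covariates relate to the cluster effect. The minimax error is of order $m^{-1/2}+b$, with $b$ as follows.
\begin{center}
\begin{tabular}{lll}
\hline
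Covariates in a cluster & $b$ & Threshold for root-$m$ rate\\
\hline
unrestricted & $1/n$ & $\sqrt m$\\
i.i.d.\ given the cluster effect & $1/\{n\min(n,\log m)\}$ & $\sqrt m/\log m$\\
i.i.d.\ and independent of it & $n^{-1}\exp[-\Theta\{\min(n,\sqrt{\log m})\}]$ & $\sqrt m\exp\{-\Theta(\sqrt{\log m})\}$\\
\hline
\end{tabular}
\end{center}
Here i.i.d.\ means independent and identically distributed, and $\Theta(x)$ is a quantity between two positive constant multiples of $x$.

The upper bounds need no outcome model, no smoothness and no covariate density, and the index need not be identified. The lower bounds hold within the mixed effects model itself. Hence the parametric outcome model and the additive random intercept do not improve the rates in the table once the links are left free. Without restrictions on the covariates, the incidental parameter error of order $1/n$ cannot be corrected. Random effects assumptions reduce it, but only by a factor that is subpolynomial in $m$.

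\section{Basic Setup}

\subsection{Observed data structure}

We observe $m\ge3$ i.i.d.\ clusters with $n$ units each, and write $N=mn$. Unit $j$ of cluster $i$ has covariates $X_{ij}\in\mathbb R^p$, a treatment $A_{ij}\in\{0,1\}$ and an outcome $Y_{ij}=Y_{ij}(A_{ij})$. The potential outcomes lie in $[0,1]$. Throughout, $p$ is fixed and $2\le n\le m$. Larger clusters can be subsampled at random to size $m$. Define
\[
\tau_i=\frac1n\sum_{j=1}^n\{Y_{ij}(1)-Y_{ij}(0)\},\qquad \tau_N=\frac1m\sum_{i=1}^m\tau_i,\qquad \tau=E(\tau_i).
\]
The target is the average treatment effect $\tau$.

\subsection{Models and assumptions}

Each cluster has an unobserved effect $U_i$, with values in an arbitrary standard Borel space. Let $X_i=(X_{i1},\ldots,X_{in})$.

\begin{assumption}[Latent ignorability]\label{a1}
Given $(U_i,X_i)$, the vectors $\{A_{ij},Y_{ij}(0),Y_{ij}(1)\}$ are independent over $j$, the law of the $j$th depends only on $(X_{ij},U_i)$, and $A_{ij}$ is independent of $\{Y_{ij}(0),Y_{ij}(1)\}$.
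\end{assumption}

Write $e(x,u)=\pr(A_{ij}=1\mid X_{ij}=x,U_i=u)$ and $\mu_a(x,u)=E\{Y_{ij}(a)\mid X_{ij}=x,U_i=u\}$.

\begin{assumption}[Positivity]\label{a2}
For a known $\eps\in(0,1/2)$, $\eps\le e(X_{ij},U_i)\le1-\eps$ almost surely.
\end{assumption}

\begin{assumption}[Common ranking]\label{a3}
For an unknown $\gamma_0\in\mathbb R^p$, $e(x,u)=h(x^\T\gamma_0,u)$, where the unknown function $h$ is nondecreasing in its first argument.
\end{assumption}

Assumption \ref{a3} allows cluster-specific links, scales and thresholds. It excludes random slopes that reorder the units. It holds in the generalized linear mixed effects model of Yang (2017), in which $U_i$ is real and
\begin{equation}\label{glmm}
e(x,u)=h(x^\T\gamma_0+u),\qquad \mu_a(x,u)=G(x^\T\beta_a+u)\quad(a=0,1),
\end{equation}
with increasing inverse links $h$ and $G$. We consider three nested designs for the covariates.
\begin{description}
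\item[FE] (Fixed effects.) The joint law of $(U_i,X_i)$ is unrestricted.
\item[CRE] (Correlated random effects.) $X_{i1},\ldots,X_{in}$ are i.i.d.\ given $U_i$.
\item[RE] (Independent random effects.) $X_{i1},\ldots,X_{in}$ are i.i.d.\ and independent of $U_i$.
\end{description}

\section{Proposed methodology}

\subsection{Weights from the ranks within a cluster}

To motivate the weights, list the units of a cluster in order of their propensity scores. Where the score is close to $e$, the expected number of steps between consecutive treated units is close to $1/e$. These gaps are therefore inverse probability weights that involve no link function. Their bias depends on the total variation of the score along the list, which monotonicity bounds. It remains to learn the order and to reduce this bias.

Attach an independent uniform variable $Z_{ij}$ to each unit. For $\gamma\in\mathbb R^p$, the \emph{$\gamma$-order} sorts units by $X_{ij}^\T\gamma$ and breaks ties by $Z_{ij}$. Subscripts $(1),\ldots,(n)$ refer to this order within a cluster. In the \emph{cyclic} order, unit $(1)$ follows unit $(n)$. Split the clusters into three folds whose sizes differ by at most one. Each fold serves once for evaluation, with the next as its training fold and the third as its auxiliary fold.

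\begin{description}
\item[Step 1.] On the training fold, with $m_1$ clusters, compute
\[
D(\gamma,\gamma')=\frac1{m_1n}\sum_i\sum_{j=1}^{n-1}\{A_{i(j)}-A_{i(j+1)}\}\,1\{X_{i(j)}^\T\gamma'>X_{i(j+1)}^\T\gamma'\},
\]
where the subscripts follow the $\gamma$-order. Choose $\hat\gamma$ to minimize $\max_{\gamma'}D(\gamma,\gamma')$. This is a finite search.

\item[Step 2.] For an integer $0\le L\le n/6$, define
\[
P(z)=\sum_{r=0}^L\binom Lr\frac{(-z)^r}{(r+1)!}\prod_{s=1}^r(n-L+s),\qquad Q(z)=(1-z)^{n-1-2L}P(z)^2 .
\]
Expand $Q(z)=\sum_{l=0}^{n-1}q_l\binom{n-1}lz^l(1-z)^{n-1-l}$. Then $q_0=1$ and $q_l=0$ for $l>2L$. Put $w_l=q_{l-1}-q_l$.

\item[Step 3.] In evaluation cluster $i$, let $\nu_l(j)$ be the $l$th treated unit after unit $j$ in the cyclic $\hat\gamma$-order, among the other $n-1$ units. Set $Y_{i\nu_l(j)}=0$ if there is no such unit, and let
\begin{equation}\label{match}
\hat\mu_{1i}=\frac1n\sum_{j=1}^n\sum_{l=1}^{2L+1}w_lY_{i\nu_l(j)}.
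\end{equation}
Define $\hat\mu_{0i}$ in the same way from the control units.
\end{description}
The estimator is $m^{-1}\sum_i(\hat\mu_{1i}-\hat\mu_{0i})$. We call it $\hat\tau_\FE$ when $L=0$ and $\hat\tau_\CRE$ when $L=\lfloor\kappa\min(n,\log m)\rfloor$. Here $\kappa\le1/6$ is a sufficiently small positive constant that depends only on $\eps$.

Collecting the coefficient of each outcome shows that (\ref{match}) is a weighting estimator. Since $\sum_lw_l=1$, the weights in an arm add up to $n$ whenever that arm has at least $2L+2$ units. This is the cluster calibration constraint of Yang (2017). For $L=0$, the weights are the nonnegative gaps described above and there is no tuning parameter.

\subsection{Weights under independent random effects}

Under design RE, all clusters share the distribution of the index. We can then recognize clusters in which several units happen to lie very close together, and use them to correct the bias.

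Let $k=\lfloor\kappa\min(n,\sqrt{\log m})\rfloor$. If $k=0$, set $\hat\tau_\RE=\hat\tau_\FE$. Otherwise let $J=\lceil2n\exp(k)\rceil$. Pool the $N'$ units of the auxiliary fold, and cut the $\hat\gamma$-order into $J$ cells at the units with ranks $\lfloor gN'/J\rfloor$, $g=1,\ldots,J-1$.

In each evaluation cluster, call the units with labels $j\le n_1=\lfloor n/2\rfloor$ \emph{main} units and the other $n_2$ \emph{pilot} units. Let $K=\min(n_2,\lceil\eps^{-1}\log m\rceil)$. For a main unit $j$, let $A^*_{js}$ be the treatment of the $s$th pilot unit after $j$ in the cyclic order. Let $I_j$ indicate that exactly $k$ other main units share its cell, and let $B_{j1},\ldots,B_{jk}$ be their treatments in order of label. Define
\[
W_j=\sum_{l=0}^{K-1}\prod_{s=1}^l(1-A^*_{js}),\qquad V_j=\sum_{l=0}^{k-1}\prod_{s=1}^l(1-B_{js}),\qquad
\pi=\binom{n_1-1}kJ^{-k}(1-J^{-1})^{n_1-1-k}.
\]
The estimator $\hat\tau_\RE$ replaces (\ref{match}) by
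\begin{equation}\label{re}
\hat\mu_{1i}=\frac1{n_1}\sum_{j=1}^{n_1}A_{ij}Y_{ij}\alpha_j,\qquad \alpha_j=W_j+\frac{I_j}\pi(1-B_{jk}W_j)V_j ,
\end{equation}
and treats the control arm symmetrically.

\begin{remark}\rm
The ingredients have several precedents. Abadie and Imbens (2006) analyzed the bias of matching under smoothness, and Arpino and Cannas (2016) studied matching within clusters. Lewbel and Schennach (2007) used spacings as inverse density weights, and Liu and Qin (2022) used monotone propensity scores for i.i.d.\ data. Signed weights on neighbours cancel smooth bias terms in Berrett et al.\ (2019) and Holzmann and Meister (2024). Step 2 instead minimizes an integral that controls the bias without smoothness. Its logarithmic gain is of the kind obtained by polynomial approximation in Wu and Yang (2016). Step 1 combines the pairwise comparisons of Manski (1987) with minimum distance selection (Devroye and Lugosi, 2001). The correction in (\ref{re}) is in the spirit of higher order influence functions (Robins et al., 2008).
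\end{remark}

\section{Main results}

Define
\[
b_\FE=\frac1n,\qquad b_\CRE=\frac1{n\min(n,\log m)},\qquad b_\RE(c)=\frac1n\exp\{-c\min(n,\sqrt{\log m})\}.
\]

\begin{theorem}\label{t1}
Suppose that Assumptions \ref{a1}--\ref{a3} hold, that $2\le n\le m$, and that the covariates follow design $\mathrm D\in\{\FE,\CRE,\RE\}$. There are constants $c,C>0$, depending only on $\eps$ and $p$, such that, with $b_\RE=b_\RE(c)$,
\[
E|\hat\tau_{\mathrm D}-\tau_N|\le C(b_{\mathrm D}+m^{-0.54}),\qquad E|\hat\tau_{\mathrm D}-\tau|\le C(b_{\mathrm D}+m^{-1/2}).
\]
\end{theorem}

Let $\mathcal G_{\mathrm D}$ be the set of laws that satisfy Assumptions \ref{a1}--\ref{a3} and design D, have binary outcomes, and follow (\ref{glmm}) for some infinitely differentiable increasing bijections $h,G:\mathbb R\to(0,1)$.

\begin{theorem}\label{t2}
For $2\le n\le m$ and each design $\mathrm D$, there are constants $c,C>0$, depending only on $\eps$, such that, with $b_\RE=b_\RE(C)$,
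\[
\inf_{\hat\tau}\sup_{\mathcal G_{\mathrm D}}E|\hat\tau-\tau|\ge c(b_{\mathrm D}+m^{-1/2}).
\]
The infimum is over all estimators, including those that use outcome models.
\end{theorem}

The two theorems give the minimax rate over every model that contains $\mathcal G_{\mathrm D}$ and satisfies the assumptions of Theorem \ref{t1}. They match up to a constant factor under FE and CRE, and up to the constant in the exponent under RE. We now turn to inference. Let $\hat\sigma^2$ be the sample variance of the differences $\hat\mu_{1i}-\hat\mu_{0i}$ that make up $\hat\tau_\FE$.

\begin{corollary}\label{c1}
Let $m\to\infty$ with $2\le n\le m$, and consider any such model.

(i) The minimax error is $O(m^{-1/2})$ under FE if and only if $\sqrt m=O(n)$, and under CRE if and only if $\sqrt m/\log m=O(n)$. Under RE, there are constants $c,C>0$ such that $\sqrt m\exp(-c\sqrt{\log m})=O(n)$ is sufficient and $\sqrt m\exp(-C\sqrt{\log m})=O(n)$ is necessary.

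(ii) If $\sqrt m\,b_{\mathrm D}\to0$, with $b_{\mathrm D}$ as in Theorem \ref{t1}, then $\hat\tau_{\mathrm D}=\tau_N+o_p(m^{-1/2})$. If also $\var(\tau_i)$ is bounded away from zero, then $\sqrt m(\hat\tau_{\mathrm D}-\tau)/\hat\sigma\to\mathcal N(0,1)$ in distribution.
\end{corollary}

Above the threshold, therefore, nothing is lost to first order relative to averaging the individual effects, which would require both potential outcomes of every unit. The proofs are in the Appendix.

\begin{remark}\rm
Theorem 1 of Yang (2017) asserts asymptotic normality under (\ref{glmm}) while allowing small clusters. Theorem \ref{t2} shows that no estimator is uniformly consistent over that model when $n$ is bounded, even under RE. There is no formal conflict, because her regularity condition (i) assumes that the estimator converges to $\tau$. The calculation that motivates this condition, in her equation (12), divides by the mean calibration error given $U_i$. For exchangeable units, the cluster constraint makes that mean zero.
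\end{remark}

\section{Extension to smooth links}

The links used to prove Theorem \ref{t2} are nearly flat over part of their range. One might hope that well-behaved links and covariates restore the logarithmic cluster sizes available for specified models. The next result shows that no finite number of bounded derivatives achieves this.

Let $H$ be the logistic function. Fix an integer $s\ge1$ and a radius $r>0$. Let $\mathcal S(s,r)$ consist of the binary-outcome models (\ref{glmm}) that satisfy Assumption \ref{a1} and design RE, with the following specifications. The covariate is uniform on $[1,2]$. The effect $U_i$ has density $f(u)\propto\exp[-1/\{u(1-u)\}]$ on $(0,1)$. The coefficients are $\gamma_0=\beta_1=1$ and $\beta_0=-1$. The links $h$ and $G$ are increasing, and their derivatives of orders $0,\ldots,s$ are uniformly within $r$ of those of $H$. Thus only the links are unknown.

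\begin{theorem}\label{t3}
There is a constant $c>0$, depending only on $s$ and $r$, such that for $2\le n\le m^{1/(20s)}$,
\[
\inf_{\hat\tau}\sup_{\mathcal S(s,r)}\sqrt m\,E|\hat\tau-\tau|\ge c\Big(\frac m{n^{20s}}\Big)^{1/(8s+2)}.
\]
In particular, uniform root-$m$ estimation is impossible if $n=o\{m^{1/(20s)}\}$.
\end{theorem}

\section{Discussion}

Robustness to all monotone links is attainable under our assumptions. It requires clusters of size about $\sqrt m$, which is about the cube root of the total sample size. With much smaller clusters, root-$m$ inference must rest on further assumptions about the links or the design.

Several questions remain. We have not determined the constant in the exponent under RE, and we do not claim that the power $1/(20s)$ in Theorem \ref{t3} is sharp. The constant $\kappa$ in our proofs is small, so the gains of $\hat\tau_\CRE$ and $\hat\tau_\RE$ over $\hat\tau_\FE$ are asymptotic. We have not studied them numerically. Unequal cluster sizes, survey weights and unbounded outcomes are not covered.

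\section*{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A\arabic{equation}}

\subsection*{Appendix A. Preliminary lemmas}

In Appendices A and B, $\lesssim$ hides constants that depend only on $\eps$ and $p$. We may assume that $m$ is large, since the estimators are bounded for bounded $m$. Put $\eta=N^{-1/2}\log m$.

Let $e_{(j)}$ be the propensity score of the $j$th unit of cluster $i$ in the $\gamma$-order, with $e_{(n+1)}=e_{(1)}$. Define
\[
d_i(\gamma)=\frac1n\sum_{j=1}^{n-1}\{e_{(j)}-e_{(j+1)}\}_+,\qquad v_i(\gamma)=\frac1n\sum_{j=1}^n|e_{(j)}-e_{(j+1)}|,\qquad \Delta(\gamma)=E\{d_i(\gamma)\}.
\]
Rises and falls cancel around a cycle, so
\begin{equation}\label{vd}
v_i(\gamma)\le2d_i(\gamma)+2/n.
\end{equation}

\begin{lemma}\label{l1}
Under Assumptions \ref{a1} and \ref{a3}, $E\{\Delta(\hat\gamma)\}\lesssim\eta$.
\end{lemma}

\begin{proof}
Condition on all $(U_i,X_i,Z_i)$ in the training fold. The orders and indicators in $D$ depend on $\gamma$ and $\gamma'$ through the signs of $M=m_1\binom n2$ linear forms. In $\mathbb R^p$, these have at most $\sum_{l\le p}2^l\binom Ml\le N^{2p}$ sign patterns, counting zeros. Each $m_1nD(\gamma,\gamma')$ is a sum of independent treatments with coefficients in $\{-1,0,1\}$. Let $\bar D$ be the conditional mean of $D$, and let $\xi=\max|D-\bar D|$. Hoeffding's inequality and a union bound give $E\xi\lesssim(N^{-1}\log N)^{1/2}$.

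Let $\bar d(\gamma)=m_1^{-1}\sum_id_i(\gamma)$. Assumption \ref{a3} implies that $\bar D(\gamma,\gamma_0)=\bar d(\gamma)$ and $\bar D(\gamma_0,\gamma')\le0$ for all $\gamma,\gamma'$. Hence
\[
\bar d(\hat\gamma)\le D(\hat\gamma,\gamma_0)+\xi\le\max_{\gamma'}D(\gamma_0,\gamma')+\xi\le2\xi.
\]

To pass to $\Delta$, let $\bar d'$ come from an independent copy of the fold, and let $\sigma_i$ be independent random signs. Since $\bar d'-2\bar d=\frac32(\bar d'-\bar d)-\frac12(\bar d'+\bar d)$, symmetrization gives
\[
E\sup_\gamma\{\Delta(\gamma)-2\bar d(\gamma)\}\le E\sup_\gamma\frac1{m_1}\sum_i(3\sigma_i-1)d_i(\gamma)\le\frac{9p\log N}{m_1}.
\]
The last step uses the count of patterns and $E\exp\{\frac29(3\sigma_i-1)d\}\le\exp\{\frac29(d^2-d)\}\le1$ for $d\in[0,1]$. The lemma follows because $m\ge N^{1/2}$.
\end{proof}

Under CRE, fix $\gamma$ and condition on $U_i$. Let $F$ be the conditional distribution function of $X^\T\gamma$, and set $T=(1-Z)F(X^\T\gamma-)+ZF(X^\T\gamma)$. The $T_{ij}$ are i.i.d.\ uniform and almost surely reproduce the $\gamma$-order. We regard them as points on the circle $\mathbb R/\mathbb Z$. Write $e=e(X,U_i)$, $\bar e(t)=E(e\mid T=t)$ and $\Delta_i=E\{d_i(\gamma)\mid U_i\}$. For two independent units with scores $e$ and $e'$, define
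\[
\omega(y)=\int_0^1E(|e-e'|\mid T=t,T'=t+y)\,dt,\qquad\Omega(\delta)=\frac1\delta\int_0^\delta\omega(y)\,dy.
\]

\begin{lemma}\label{l2}
For $0<\delta\le1/n$, $\Omega(\delta)\le\delta+12\Delta_i/(n\delta)$. Moreover, there is a Lipschitz function $\tilde e$ on the circle, with values in $[\eps,1-\eps]$, such that $\int|\tilde e'|\le2\Omega(\delta)/\delta$ and $E|e-\tilde e(T)|\le2\Omega(\delta)$.
\end{lemma}

\begin{proof}
Let $\omega_+(y)=\int_0^{1-y}E\{(e-e')_+\mid T=t,T'=t+y\}\,dt$. The two scores in $\omega(y)$ have the same marginal law, so $\omega(y)\le2\omega_+(y)+2y$. Summing over ordered pairs of adjacent units gives
\[
\Delta_i=(n-1)\int_0^1(1-y)^{n-2}\omega_+(y)\,dy .
\]
For $y\le1/n$ we have $(n-1)(1-y)^{n-2}\ge n/6$, which proves the first claim.

Take $\tilde e(t)=2\delta^{-2}\int_0^\delta(\delta-y)\bar e(t+y)\,dy$. Its derivative is $2\delta^{-2}\int_0^\delta\{\bar e(t+y)-\bar e(t)\}\,dy$ almost everywhere. Both remaining bounds follow from Jensen's inequality.
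\end{proof}

\begin{lemma}\label{l3}
The polynomial in Step 2 satisfies $\int_0^1Q=1/\{(L+1)(n-L)\}$ and $\max_l|q_l|\le256^L$.
\end{lemma}

\begin{proof}
Put $a=n-1-2L$. The Jacobi polynomials $P_r^{(0,a)}(1-2z)$ are orthogonal on $[0,1]$ for the weight $(1-z)^a$. They equal one at $z=0$ and have squared norms $1/(2r+a+1)$. The sum $\sum_{r\le L}(2r+a+1)P_r^{(0,a)}(1-2z)$ is proportional to $P_L^{(1,a)}(1-2z)$, and hence to ${}_2F_1(-L,L+a+2;2;z)=P(z)$. These facts are (4.3.3), (4.5.3) and (4.21.2) in Szeg\H o (1975). Since $P(0)=1$, orthogonality gives $\int Q=1/\sum_{r\le L}(2r+a+1)$, as claimed.

Substituting $z=y/(1+y)$ gives
\[
\sum_lq_l\binom{n-1}ly^l=\big[(1+y)^LP\{y/(1+y)\}\big]^2.
\]
The $r$th coefficient of $P$ is at most $2^Ln^r/r!$ in absolute value. So the coefficients of the right side are dominated by those of $4^L\exp(4ny)$. For $l\le2L$ we have $\binom{n-1}l\ge(n/2)^l/l!$, and therefore $|q_l|\le4^L8^l\le256^L$.
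\end{proof}

We use two more facts. First, for $e\in[0,1]$ and $e_1,\ldots,e_K\in[\eps,1]$,
\begin{equation}\label{geo}
\Big|e\sum_{l=0}^{K-1}\prod_{s=1}^l(1-e_s)-1\Big|\le(1-\eps)^K+\sum_{l=1}^K(1-\eps)^{l-1}|e-e_l|.
\end{equation}
This follows from the identity $\sum_{l=0}^{K-1}e_{l+1}\prod_{s\le l}(1-e_s)=1-\prod_{s\le K}(1-e_s)$. Second, if $S$ is a function of independent variables and $S_j$ does not depend on the $j$th, then $\var(S)\le\sum_jE(S-S_j)^2$. This is the Efron--Stein inequality (Boucheron et al., 2013, Theorem 3.1).

\subsection*{Appendix B. Proofs of Theorem 1 and Corollary 1}

We treat the arm $a=1$ and write $\mu=\mu_1$. The control arm is identical, because $v_i$ and $\omega$ are unchanged when $e$ is replaced by $1-e$.

Fix an evaluation fold and condition on the other two, so that $\gamma=\hat\gamma$ is fixed. Let $\mathcal F_i$ be $(U_i,X_i,Z_i)$ under FE, and $U_i$ otherwise. Define
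\[
\mathrm{bias}_i=E\Big\{\hat\mu_{1i}-\frac1n\sum_jY_{ij}(1)\,\Big|\,\mathcal F_i\Big\},\qquad s_i^2=\var(\hat\mu_{1i}\mid\mathcal F_i).
\]
By independence of the clusters, the fold contributes at most a constant times
\begin{equation}\label{dec}
E|\mathrm{bias}_i|+\{E(s_i^2)/m\}^{1/2}+N^{-1/2}
\end{equation}
to $E|\hat\tau_{\mathrm D}-\tau_N|$. Terms of order $m^{0.21}N^{-1/2}$, which include $m^{1/5}\eta$, are harmless, since
\begin{equation}\label{rem}
m^{0.21}N^{-1/2}=(m^{-0.54}\cdot m^{-0.04}/n)^{1/2}\le m^{-0.54}+m^{-0.04}/n\lesssim m^{-0.54}+b_{\mathrm D}.
\end{equation}

\paragraph{Variance of (\ref{match}).}
Delete one unit from $\sum_jY_{i\nu_l(j)}$. Apart from its own term, only terms of units separated from it by fewer than $l$ treated units can change. Each changes by at most one. Given $(U_i,X_i,Z_i)$, their number is stochastically dominated by a sum of $l$ geometric variables with mean $1/\eps$. The Efron--Stein inequality bounds the variance of the sum, given $\mathcal F_i$, by a constant times $nl^2$. With $\Lambda=\sum_l|w_l|$, we obtain $s_i\lesssim(2L+1)\Lambda n^{-1/2}$. By Lemma \ref{l3}, $(2L+1)\Lambda\lesssim m^{1/20}$ for small $\kappa$. So the second term in (\ref{dec}) is covered by (\ref{rem}).

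\paragraph{Bias under FE.}
For $L=0$, a treated unit $(j)$ has weight $\sum_{l=0}^{n-2}\prod_{s=1}^l\{1-A_{(j-s)}\}$, with cyclic indices. Given $\mathcal F_i$, this weight is independent of the unit's own treatment and outcome. Apply (\ref{geo}) and average over $j$, using $n^{-1}\sum_j|e_{(j)}-e_{(j-l)}|\le lv_i$. This gives
\[
|\mathrm{bias}_i|\le(1-\eps)^{n-1}+v_i/\eps^2.
\]
By (\ref{vd}) and Lemma \ref{l1}, $E|\mathrm{bias}_i|\lesssim1/n+\eta$, which proves the first bound under FE.

\paragraph{Bias under CRE.}
All expectations are given $U_i$ until the last display of this step. Put $\bar b(t)=E(e\mu\mid T=t)$ and $z(s,t)=\int_s^t\bar e$. Each unit is treated and falls in the arc $(s,t)$ with probability $z(s,t)$. A treated unit at $t$ is the $l$th treated successor of a unit at $s$ when exactly $l-1$ of the other $n-2$ units do so. Differentiating the expansion of $Q$ gives
\[
-Q'(z)=(n-1)\sum_lw_l\binom{n-2}{l-1}z^{l-1}(1-z)^{n-1-l}.
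\]
Therefore $\int_0^1|Q'|\le\Lambda$ and
\[
E(\hat\mu_{1i})=-\int_0^1\bar b(t)\int_{t-1}^tQ'\{z(s,t)\}\,ds\,dt.
\]

Change variables to $\zeta=z(0,t)$, which runs over a circle of circumference $z_0=\int_0^1\bar e\in[\eps,1]$. Regard $\varphi=\bar b/\bar e\in[0,1]$, $R=1/\bar e$ and $\tilde R=1/\tilde e$ as functions of $\zeta$, with $\tilde e$ from Lemma \ref{l2}. The mean becomes a convolution:
\[
E(\hat\mu_{1i})=-\int\varphi(\zeta)\int_0^{z_0}Q'(z)R(\zeta-z)\,dz\,d\zeta .
\]
Integration by parts and periodicity give
\[
-\int_0^{z_0}Q'(z)\tilde R(\zeta-z)\,dz-\tilde R(\zeta)=-Q(z_0)\tilde R(\zeta)-\int_0^{z_0}Q(z)\tilde R'(\zeta-z)\,dz .
\]
Since $Q\ge0$, the right side has $L^1$ norm at most $Q(z_0)/\eps+\int_0^1Q\int|\tilde R'|$. Total variation is unchanged by the change of variables, so $\int|\tilde R'|\lesssim\Omega(\delta)/\delta$.

Replacing $\tilde R$ by $R$ on the left side adds at most $(\Lambda+1)\int|R-\tilde R|\lesssim\Lambda\Omega(\delta)$. Also, $\int\varphi R\,d\zeta=E\{\mu e/\bar e(T)\}$. This differs from $E(\mu)$ by at most $E|e-\bar e(T)|/\eps\le4\Omega(\delta)/\eps$. Lemma \ref{l3} now yields
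\[
|\mathrm{bias}_i|\lesssim Q(z_0)+\frac{\Omega(\delta)}{\delta n(L+1)}+\Lambda\Omega(\delta).
\]
For small $\kappa$,
\[
Q(z_0)\le256^L\pr\{\mathrm{Bin}(n-1,z_0)\le2L\}\le256^L\exp\{2L-\eps(n-1)/2\}\lesssim n^{-2}.
\]
Take $\delta=m^{-1/10}/n$. Averaging over $U_i$ and $\hat\gamma$, Lemmas \ref{l1} and \ref{l2} give $E\{\Omega(\delta)\}\lesssim m^{-1/10}/n+m^{1/10}\eta$. Hence
\[
E|\mathrm{bias}_i|\lesssim\frac1{n^2}+\frac1{n(L+1)}+\frac{m^{-1/20}}n+m^{1/5}\eta .
\]
Since $L+1\ge\kappa\min(n,\log m)$, this and (\ref{rem}) prove the first bound under CRE.

\paragraph{Design RE.}
If $k=0$, then $b_\FE\lesssim b_\RE$ and the bound is already proved. Let $k\ge1$. Then $n\ge6k$ and $n_1-1\ge n/4$, so
\[
\pi\ge\tfrac12\{12k\exp(k)\}^{-k}.
\]
Thus $1/\pi\lesssim m^{1/20}$ for small $\kappa$, and $|\alpha_j|\lesssim m^{1/20}\log^2m$.

The map from $(X,Z)$ to $T$ is now the same in every cluster. Given $\hat\gamma$, the cells are intervals in $T$ whose lengths $\ell_g$ are sums of $N'/J+O(1)$ uniform spacings. Since $N'/J\gtrsim m^{0.9}$, binomial tail bounds give
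\begin{equation}\label{cells}
\max_g|J\ell_g-1|\le m^{-1/4}
\end{equation}
except with probability at most $2J\exp(-cm^{0.4})$, for some $c>0$. The exceptional event contributes negligibly, so assume (\ref{cells}). Put $\delta=2/J\le1/n$.

Condition on $U_i$, and let $\bar e_g$ be the mean score in cell $g$. For a main unit in that cell, write $\pr(I_j=1)=\rho_g\pi$. By (\ref{cells}),
\[
\rho_g=(J\ell_g)^k\Big(\frac{1-\ell_g}{1-1/J}\Big)^{n_1-1-k}=1+O(km^{-1/4}).
\]
Let $\bar W(t)=E(W_j\mid T_j=t)$. Given unit $j$ and $I_j=1$, the $B_{js}$ are i.i.d.\ Bernoulli$(\bar e_g)$ and independent of $W_j$. The variable $V_j$ does not involve $B_{jk}$, and its mean is $\{1-(1-\bar e_g)^k\}/\bar e_g$. For a unit at $t$ in cell $g$, it follows that
\begin{equation}\label{prod}
E(\alpha_j\mid\text{unit }j)-1/\bar e_g=\{\bar W(t)-1/\bar e_g\}\big[1-\rho_g\{1-(1-\bar e_g)^k\}\big].
\end{equation}
The bracket is $O\{(1-\eps)^k+km^{-1/4}\}$.

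Let $g$ now denote the random cell of the unit. Cell lengths lie in $[1/(2J),\delta]$, so
\[
E|e-\bar e_g|\le4J\int_0^\delta\omega(y)\,dy=8\Omega(\delta).
\]
Unit $j$ and the pilot units are exchangeable. The cyclic variation of their scores is at most $nv_i$, by the triangle inequality. Hence the score of the $l$th pilot after $j$ differs from $e$ by at most $2lE(v_i\mid U_i)$ in mean. Since $(1-\eps)^K\lesssim1/n$, (\ref{geo}) and (\ref{vd}) give $E|\bar W(T)-1/e|\lesssim1/n+\Delta_i$. Substitute these bounds and (\ref{prod}) into
\[
\mathrm{bias}_i=E[\mu e\{E(\alpha_j\mid\text{unit }j)-1/\bar e_g\}]+E\{\mu(e/\bar e_g-1)\}.
\]
Averaging over $U_i$ and $\hat\gamma$, and using Lemmas \ref{l1} and \ref{l2}, we find
\[
E|\mathrm{bias}_i|\lesssim\frac{\exp(-k)+(1-\eps)^k+km^{-1/4}}n+\exp(k)\eta\lesssim b_\RE(c)+m^{1/5}\eta
\]
for a small $c>0$.

For the variance, deleting a main unit changes at most $k+2$ terms of (\ref{re}). Deleting a pilot unit changes only the terms of main units in the $K-1$ pilot spacings that precede it. Given the pilots, their number is binomial. Its success probability is a sum of $K-1$ of the $n_2$ cyclic uniform spacings, and has second moment at most $K^2/n_2^2$. So the number has second moment $O(K^2)$. The Efron--Stein inequality gives $s_i\lesssim m^{1/20}(\log m)^3n^{-1/2}$, and (\ref{dec}) and (\ref{rem}) prove the first bound under RE.

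The second bound of Theorem \ref{t1} follows from $E|\tau_N-\tau|\le m^{-1/2}$. \qed

\begin{proof}[Proof of Corollary \ref{c1}]
Part (i) compares $b_{\mathrm D}$ with $m^{-1/2}$ in Theorems \ref{t1} and \ref{t2}. The first claim of (ii) is immediate from Theorem \ref{t1}. Its hypothesis forces $n\to\infty$. The analysis under FE, which applies to all three designs, then gives $E|\hat\mu_{1i}-\hat\mu_{0i}-\tau_i|\lesssim n^{-1/2}+\eta\to0$ for $L=0$. These variables are bounded, so $\hat\sigma^2-\var(\tau_i)\to0$ in probability. Lyapunov's theorem applied to $\tau_N$ completes the proof.
\end{proof}

\subsection*{Appendix C. Proof of Theorem 2}

If two laws of the full sample are within $1/2$ in total variation, the minimax error is at least a quarter of the difference between their values of $\tau$. We construct four such pairs.

We use the following classical fact. For $A>1$ and an integer $L\ge1$, there are two laws for $x\in[-1,1]$ that share their first $L$ moments and whose means of $1/(A+x)$ differ by
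\begin{equation}\label{cheb}
2(A-\sqrt{A^2-1})^L/(A^2-1).
\end{equation}
Half of (\ref{cheb}) is Chebyshev's error of best polynomial approximation to this function (Timan, 1963, Section 2.11). The two laws come from the duality between approximation and moment matching (Lepski et al., 1999; Wu and Yang, 2016).

Use one covariate $X\in\{1,3\}$ and set any others to zero. Let $t_0=(1/2-\eps)/2$, $|U|\le t_0$, $\gamma_0=\beta_1=1$ and $\beta_0=-1$. Take
\[
h(t)=\tfrac12+\max\{-t_0,\min(t_0,t-1)\},\qquad G(t)=1-1/\{8h(t)\}.
\]
Then $e(1,U)=1/2+U$, while $e(3,U)=1/2+t_0$ and $\mu_0$ are constant. Given $(X,U)$, the events $\{A=1,Y=0\}$, $\{A=1,Y=1\}$ and $\{A=0\}$ have probabilities $1/8$, $e-1/8$ and $1-e$. So the law of $(A,Y)$ is affine in $e$. Moreover, $\tau$ is a constant minus $E(1/e)/8$, where the expectation also averages over units.

These links are continuous and nondecreasing. They can be approximated uniformly on $[-4,4]$ by smooth increasing bijections onto $(0,1)$, without violating positivity. For fixed $m$ and $n$, this changes $\tau$ and the sample laws arbitrarily little. It therefore suffices to work with $h$ and $G$, and to keep the distances strictly below $1/2$.

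\paragraph{The term $m^{-1/2}$.}
Let $X=1$ and $U=\pm t_0$, with $\pr(U=t_0)$ equal to $1/2$ or $1/2+m^{-1/2}/10$. Even if the $U_i$ are observed, the distance is below $1/2$. The values of $\tau$ differ by a constant times $m^{-1/2}$. This pair belongs to all three designs.

\paragraph{Design FE.}
Let $X_{i1}=1$ and $X_{ij}=3$ for $j\ge2$. Compare $U=0$ with $U=\pm t_0$ equally likely. The observed laws coincide. By strict convexity of $1/e$, the values of $\tau$ differ by a constant times $1/n$.

\paragraph{Design RE.}
Let $k=\min\{n,\lceil(1+\log m)^{1/2}\rceil\}$, and let $\pr(X=1)=\varpi=\exp(-k)/n$, independently of $U$. By (\ref{cheb}), choose two laws of $U$ that share $k$ moments and whose means of $1/(1/2+U)$ differ by at least $c\exp(-Ck)$.

Given the covariates, the likelihood of a cluster is a polynomial in $U$ whose degree is at most the number of units with $X=1$. The two cluster laws can thus differ only when this number exceeds $k$. That event is impossible if $k=n$. Otherwise its probability is at most $(n\varpi)^{k+1}\le\exp(-k^2)\le\exp(-1)/m$. The sample laws are within $\exp(-1)$, and the values of $\tau$ differ by at least $c\varpi\exp(-Ck)/8$, as required.

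\paragraph{Design CRE.}
Here we adapt a construction of Zeng et al.\ (2024), in which a rare stratum has a treated probability that is affine in its mass. Let
\[
L=\min(n,\lceil\log m\rceil+2),\qquad\varpi_1=L/(20n),\qquad\varpi_0=\varpi_1/(1+L^2).
\]
Draw $\varpi\in[\varpi_0,\varpi_1]$, put $U=t_0\varpi_0/\varpi$, and let $\pr(X=1\mid U)=\varpi$. Then $\varpi e(1,U)=\varpi/2+t_0\varpi_0$. So the law of one unit's $(X,A,Y)$ is affine in $\varpi$, with a slope of $L^1$ norm $2$. Also,
\[
E(1/e\mid U)=\frac{8t_0^2\varpi_0^2}{\varpi+2t_0\varpi_0}+\text{an affine function of }\varpi .
\]
Write $\varpi+2t_0\varpi_0=\varpi_0L^2(A+x)/2$, with $x\in[-1,1]$ and $A=1+2(1+2t_0)/L^2$. For this $A$, (\ref{cheb}) is of order $L^2$. Hence two laws of $\varpi$ that share $L$ moments give values of $\tau$ that differ by at least a constant times $\varpi_0$. This is of order $1/(nL)$.

Expand the $n$-fold product law in powers of $\varpi-\varpi_0$. Terms of degree at most $L$ agree, so the cluster laws coincide if $L=n$. Otherwise their $L^1$ distance is at most
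\[
\sum_{l>L}\binom nl(2\varpi_1)^l\le\sum_{l>L}\exp(-l)\le\exp(-2)/m .
\]
This completes the proof. \qed

\subsection*{Appendix D. Proof of Theorem 3}

Constants now depend on $s$ and $r$. Let $\lambda=C_0(mn^5)^{1/(4s+1)}$ and $\vartheta=c_0\lambda^{-s}$. We choose $c_0$ small first and then $C_0$ large. The restriction on $n$ gives $n^2\le\lambda$. Let $\psi(t)$ be $\cos(\lambda t^2)$ times a fixed smooth cutoff that equals one on $[1,3]$ and vanishes outside $[1/2,4]$. Compare $h=G=H$ with
\[
h=H+\vartheta\psi,\qquad G=H^2/(H+\vartheta\psi).
\]
For small $c_0$, both pairs belong to $\mathcal S(s,r)$. The control outcome has the same law under both, since $-X+U\le0$.

Evaluate $H$ and $\psi$ at $X+U\in[1,3]$. Integrating by parts against $f$ gives $E\psi=O(\lambda^{-s-1})$ and $E\psi^2=1/2+O(\lambda^{-1})$. For large $C_0$, the difference in $\tau$ is therefore
\begin{equation}\label{gap}
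-\vartheta E\psi+\vartheta^2E(\psi^2/H)+O(\vartheta^3)\ge\vartheta^2/4.
\end{equation}

Given $U=u$, the likelihood ratio for unit $j$ is $1+\vartheta\psi(x_j+u)\chi_j(u)$. Here $\chi_j$ equals $0$, $1/\{H(1-H)\}$ or $-1/(1-H)$, according as $(A,Y)=(1,1)$, $(A,Y)=(1,0)$ or $A=0$. Let $\mathcal L(u)$ be the cluster likelihood under the logistic links, and let $p_0=\int f\mathcal L\,du$ and $p_1$ be the two cluster densities. Then
\[
p_1-p_0=\sum_{S\ne\emptyset}\vartheta^{|S|}I_S,\qquad I_S=\int f(u)\mathcal L(u)\prod_{j\in S}\psi(x_j+u)\chi_j(u)\,du ,
\]
where $S$ ranges over sets of units. Write $\|I\|^2=\int I^2/p_0$. Since $|I_S|\le C^{|S|}p_0$ and $n\vartheta\le c_0$, the terms with $|S|\ge3$ have total norm $O(n^3\vartheta^3)$.

Let $q=2s+1$ and $f_*=\sum_{l\le q}|f^{(l)}|$, so that $\int f_*^2/f<\infty$. For $|S|\le2$ and $l\le q$, the $l$th derivative of $\mathcal L\prod_{j\in S}\chi_j$ is $O(n^l\mathcal L)$. If $|S|=1$, the phase $\lambda(x_j+u)^2$ has derivative at least $2\lambda$. Integrating by parts $q$ times gives
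\[
|I_S|\lesssim(n/\lambda)^q\int f_*\mathcal L\,du .
\]
If $S=\{j,j'\}$, the product of the two cosines splits into two terms. Their phases have derivatives $2\lambda(x_j+x_{j'}+2u)$ and $2\lambda(x_j-x_{j'})$. One integration by parts, together with the trivial bound, gives
\[
|I_S|\lesssim\min\Big(1,\frac n{\lambda|x_j-x_{j'}|}\Big)\int f_*\mathcal L\,du .
\]

By the Cauchy--Schwarz inequality, $(\int f_*\mathcal L\,du)^2/p_0\le\int(f_*^2/f)\mathcal L\,du$. Sum over treatments and outcomes, and integrate over the uniform covariates. This yields $\|I_S\|\lesssim(n/\lambda)^q$ for $|S|=1$ and $\|I_S\|\lesssim(n/\lambda)^{1/2}$ for $|S|=2$. Using $n^2\le\lambda$,
\[
\|p_1-p_0\|\lesssim n\vartheta(n/\lambda)^q+n^2\vartheta^2(n/\lambda)^{1/2}+n^3\vartheta^3\lesssim n^{5/2}\lambda^{-2s-1/2}.
\]
The $\chi^2$ divergence of one cluster is thus $O(C_0^{-4s-1}/m)$. For large $C_0$, the two sample laws are within $1/2$ in total variation. By (\ref{gap}), the minimax error is at least a constant times $(mn^5)^{-2s/(4s+1)}$, which is the stated bound. \qed

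\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Abadie, A. and Imbens, G. W. (2006). Large sample properties of matching estimators for average treatment effects. \emph{Econometrica} 74, 235--267.

Arkhangelsky, D. and Imbens, G. W. (2024). Fixed effects and the generalized Mundlak estimator. \emph{Review of Economic Studies} 91, 2545--2571.

Arpino, B. and Cannas, M. (2016). Propensity score matching with clustered data. \emph{Statistics in Medicine} 35, 2074--2091.

Ben-Michael, E., Feller, A. and Keele, L. (2026). A weighting framework for clusters as confounders in observational studies. arXiv:2602.05041.

Berrett, T. B., Samworth, R. J. and Yuan, M. (2019). Efficient multivariate entropy estimation via $k$-nearest neighbour distances. \emph{Annals of Statistics} 47, 288--318.

Beyhum, J., Dhaene, G., Pakel, C. and Weidner, M. (2026). Approximate operator inversion for average effects in nonlinear panel models. arXiv:2605.05037.

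Boucheron, S., Lugosi, G. and Massart, P. (2013). \emph{Concentration Inequalities}. Oxford University Press.

Chernozhukov, V., Fern\'andez-Val, I., Hahn, J. and Newey, W. (2013). Average and quantile effects in nonseparable panel models. \emph{Econometrica} 81, 535--580.

Devroye, L. and Lugosi, G. (2001). \emph{Combinatorial Methods in Density Estimation}. Springer.

He, Z. (2018). Inverse conditional probability weighting with clustered data in causal inference. arXiv:1808.01647.

Holzmann, H. and Meister, A. (2024). Multivariate root-$n$-consistent smoothing parameter free matching estimators and estimators of inverse density weighted expectations. arXiv:2407.08494.

Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. \emph{Probability Theory and Related Fields} 113, 221--253.

Lewbel, A. and Schennach, S. M. (2007). A simple ordered data estimator for inverse density weighted expectations. \emph{Journal of Econometrics} 136, 189--211.

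Li, F., Zaslavsky, A. M. and Landrum, M. B. (2013). Propensity score weighting with multilevel data. \emph{Statistics in Medicine} 32, 3373--3387.

Liu, Y. and Qin, J. (2022). Tuning-parameter-free optimal propensity score matching approach for causal inference. arXiv:2205.13200.

Manski, C. F. (1987). Semiparametric analysis of random effects linear models from binary panel data. \emph{Econometrica} 55, 357--362.

Robins, J., Li, L., Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. arXiv:0805.3040.

Rosenbaum, P. R. and Rubin, D. B. (1983). The central role of the propensity score in observational studies for causal effects. \emph{Biometrika} 70, 41--55.

Skinner, C. J. and D'Arrigo, J. (2011). Inverse probability weighting for clustered nonresponse. \emph{Biometrika} 98, 953--966.

Szeg\H o, G. (1975). \emph{Orthogonal Polynomials}, 4th edn. American Mathematical Society.

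Timan, A. F. (1963). \emph{Theory of Approximation of Functions of a Real Variable}. Pergamon.

Wu, Y. and Yang, P. (2016). Minimax rates of entropy estimation on large alphabets via best polynomial approximation. \emph{IEEE Transactions on Information Theory} 62, 3702--3720.

Yang, S. (2017). Propensity score weighting for causal inference with clustered data. arXiv:1703.06086.

Zeng, Z., Balakrishnan, S., Han, Y. and Kennedy, E. H. (2024). Causal inference with high-dimensional discrete covariates. arXiv:2405.00118.

\endgroup
\end{document}
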